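\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{exam}[theorem]{Example}
\newcommand{\bbox}{\vrule height7pt width4pt depth1pt}
\newenvironment{example}{\begin{exam}\rm}{\hfill$\bbox$\end{exam}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\bbox$\medskip}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mai}{\mathcal{M}^{\mathit{ai}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\EB}{\mathit{EB}}
\newcommand{\CB}{\mathit{CB}}
\newcommand{\sout}{\vDash^{\mathit{out}}}
\newcommand{\sinn}{\vDash^{\mathit{in}}}
\newcommand{\soutai}{\vDash^{\mathit{out,ai}}}
\newcommand{\sinnai}{\vDash^{\mathit{in,ai}}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\ts}[1]{\|#1\|}

\title{A simple proof that common interpretations suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

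\begin{document}
\maketitle

\begin{abstract}
Halpern and Kets gave four semantics for a logic of probability and common
belief in which players may interpret formulas differently. Their main theorem
says that each has the same valid formulas as the semantics without ambiguity.
We prove this with one construction and one induction, in place of their
separate arguments for the different cases. The proof also closes a gap in the
original concerning uncountable information partitions. The setting is
unchanged: fresh primitive propositions are available, and the probabilities
that a semantics refers to are presumed to exist.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-agent logic usually fixes the meaning of a sentence once and for all,
and lets the agents disagree only about whether it is true. Conversation is less
tidy. When a forecaster promises a ``warm'' afternoon, two listeners who both
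trust her may expect different temperatures. Each may take it for granted that
the other understands the word as he does, or may realize that this need not be
so.

\citet{HK14} model these two attitudes by what they call \emph{outermost scope}
and \emph{innermost scope}. Each has a variant in which the signals that
determine a player's information are also ambiguous. Their main result
(Theorem~3.1 of their paper) is that these choices have no effect on validity.
Six notions of validity coincide: one for each of the four semantics, and two
for structures with a common interpretation.

Their proof, the only one that we know of, compares the six notions in pairs. It
uses three constructions. The first gives every player the interpretation of one
fixed player. The second takes a copy of the state space for each player. The
third restricts to the reachable states and names each information cell by a
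fresh proposition. Two further implications are obtained by analogy with the
first two constructions. The third construction relies on there being only
countably many reachable cells, which can fail. Indeed, in general no structure
has the properties claimed for it (Example~\ref{ex:uniform}).

We prove the theorem without splitting it into implications. Viewed on pairs
consisting of a state and a player, all four semantics have the same form: a
player has a probability measure at each pair, and is certain of his own
probabilities. Given a countermodel to a formula $\varphi$, we keep these pairs
as states, and put two of them in the same cell for player $j$ if they agree on
the statements about $j$'s probabilities that matter for $\varphi$. There are
only countably many such cells, and the resulting structure refutes $\varphi$ in
all six senses at once. The argument appeals to no other result. It uses the
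supply of fresh propositions that Halpern and Kets assume and, like theirs,
presupposes that the probabilities in the truth definition exist.

The ingredients have a history. The use of one copy of each state per player,
the naming of cells, and the formation of a prior as a weighted sum of
posteriors all come from \citet{HK14}. Identifying states that agree on selected
formulas is the method of filtration in modal logic \citep{BRV01}. Small models
for logics of knowledge and probability go back to \citet{FH94}. Closest to our
construction is the completeness proof for Harsanyi type spaces of
\citet[Section~3.1]{Zhou14}, who follows \citet{HM01} and groups states by the
probability formulas that they satisfy. Their languages have no common-belief
operator. To deal with it, we use the familiar fact that the levels of mutual
belief form a decreasing sequence; see \citet{MS89}, and also the proof of
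Theorem~4.1 in \citet{HK14}. What we add is the observation that this fact keeps
the number of cells countable, although infinitely many formulas are tracked, so
that a single construction proves the whole theorem.

We review the logic in Section~\ref{sec:model}. In Section~\ref{sec:proof} we
prove the theorem, and then show why cells have to be merged.
Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Syntax and Semantics}\label{sec:model}

The definitions in this section are those of \citet{HK14}, arranged so that the
four semantics can be given together.

\subsection{Syntax}

Let $N=\{1,\ldots,n\}$ be the set of players and $\Phi$ a countable set of
primitive propositions. The language $\mathcal{L}_n^C(\Phi)$ is built from
$\Phi$ using $\neg$, $\wedge$, a common-belief operator $\CB_G$ for each
nonempty $G\subseteq N$, and, for each $j\in N$, \emph{$j$-formulas}
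\[
a_1\pr_j(\psi_1)+\cdots+a_k\pr_j(\psi_k)\ge b,
\]
where $\psi_1,\ldots,\psi_k$ are formulas and $a_1,\ldots,a_k,b$ are rational.
We write $B_j\psi$ for the $j$-formula $\pr_j(\psi)\ge1$, $\EB_G\psi$ for
$\bigwedge_{j\in G}B_j\psi$, and $\EB_G^k$ for $k$ applications of $\EB_G$.

\subsection{Epistemic probability structures}

A \emph{structure} over $\Phi$ is a tuple
$M=(\Omega,(\Pi_j)_{j\in N},(\mathcal{P}_j)_{j\in N},(\pi_j)_{j\in N})$. Here
$\Pi_j$ is a partition of the state space $\Omega$, with $\Pi_j(\omega)$ the
cell containing $\omega$;
$\mathcal{P}_j(\omega)=(\Omega_{j,\omega},\F_{j,\omega},\mu_{j,\omega})$ is a
probability space; and $\pi_j(\omega)$ is a truth assignment to $\Phi$. For a
propositional formula $\psi$, let $\ext{\psi}_j$ be the set of states where
$\pi_j$ makes $\psi$ true. The structure has a \emph{common interpretation} if
$\pi_1=\cdots=\pi_n$. We require, for all $i,j\in N$, $\omega,\omega'\in\Omega$,
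and $p\in\Phi$:
\begin{description}
\item[A1.] $\Omega_{j,\omega}=\Pi_j(\omega)$.
\item[A2.] $\mathcal{P}_j$ is constant on each cell of $\Pi_j$.
\item[A3.] $\Pi_j(\omega)\cap\Pi_i(\omega')\in\F_{j,\omega}$.
\item[A4.] $\Pi_j(\omega)\cap\ext{p}_j\in\F_{j,\omega}$.
\end{description}

\subsection{Priors and signals}

The beliefs in $M$ are \emph{generated by priors} $(\F_j,\nu_j)_{j\in N}$ if
each $(\Omega,\F_j,\nu_j)$ is a probability space, $\F_j$ contains the cells of
all the players, $\F_{j,\omega}$ is the restriction of $\F_j$ to
$\Pi_j(\omega)$, and $\mu_{j,\omega}=\nu_j(\cdot\mid\Pi_j(\omega))$ whenever
$\nu_j(\Pi_j(\omega))>0$. To model ambiguous information, we equip $M$ with such
priors and with a propositional formula $\varphi_{j,\omega}$ for each $j$ and
$\omega$, the \emph{signal} that $j$ receives at $\omega$. The signals must
satisfy the following conditions, for all $i,j\in N$:
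\begin{description}
\item[A5.] $\Pi_j(\omega)=\ext{\varphi_{j,\omega}}_j$ for all $\omega$.
\item[A6.] $\{\ext{\varphi_{j,\omega}}_i:\omega\in\Omega\}$ is a partition of
$\Omega$, and $\omega\in\ext{\varphi_{j,\omega}}_i$ for all $\omega$.
\end{description}

\subsection{The four semantics}

Formulas are evaluated at a state $\omega$ according to a player $i$. In each
semantics $\vDash^s$, we have $(M,\omega,i)\vDash^s p$ iff $\omega\in\ext{p}_i$;
the clauses for $\neg$ and $\wedge$ are the usual ones; and
$(M,\omega,i)\vDash^s\CB_G\psi$ iff $(M,\omega,i)\vDash^s\EB_G^k\psi$ for all
$k\ge1$.

To evaluate a $j$-formula at $(\omega,i)$, we need an event $A$, a probability
measure $\mu$ on $A$, and a player $h$ whose interpretation is to be used. The
semantics differ only in the choice of this triple:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{ll|ccc}
 & & A & \mu & h\\ \hline
\text{outermost scope} & \sout & \Pi_j(\omega) & \mu_{j,\omega} & i\\
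\text{innermost scope} & \sinn & \Pi_j(\omega) & \mu_{j,\omega} & j\\
\text{outermost, ambiguous information} & \soutai &
  \ext{\varphi_{j,\omega}}_i & \nu_j(\cdot\mid A) & i\\
\text{innermost, ambiguous information} & \sinnai &
  \ext{\varphi_{j,\omega}}_j & \nu_j(\cdot\mid A) & j
\end{array}
\]
In every case,
\[
(M,\omega,i)\vDash^s\sum_\ell a_\ell\pr_j(\psi_\ell)\ge b
\quad\text{iff}\quad
\sum_\ell a_\ell\,\mu\bigl(\{\omega'\in A:(M,\omega',h)\vDash^s\psi_\ell\}\bigr)
\ge b.
\]
With a common interpretation, $\sout$ and $\sinn$ agree, and we write $\vDash$.

This clause presupposes that the sets in it are measurable and, in the last two
rows, that $\nu_j(A)>0$. When that is so for all formulas, states, and players,
we say that the semantics is \emph{defined} on $M$. Halpern and Kets treat their
semantics as defined throughout. Accordingly, a statement about validity under a
semantics refers to the structures on which it is defined.\footnote{This does
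need to be said. Take two states and trivial partitions, let player~1 measure
all sets and player~2 only the trivial ones, and let $\ext{p}_1$ be a singleton
and $\ext{p}_2$ be empty. Then A1--A4 hold, but outermost scope gives no value
to $\pr_2(p)$ according to player~1.}

\section{One construction suffices}\label{sec:proof}

Fix a countably infinite set $\Psi$ of primitive propositions. Let $\M(\Psi)$
consist of the structures satisfying A1--A4 over nonempty sets
$\Phi\subseteq\Psi$ with $\Psi\setminus\Phi$ infinite. (For finite $\Psi$ there
would be none.) Let $\Mai(\Psi)$ consist of those that are equipped with priors
and with signals satisfying A5 and A6. A subscript $c$ restricts a class to
structures with a common interpretation. For a class $\mathcal{N}$, we write
$\mathcal{N}\vDash^s\varphi$ if $(M,\omega,i)\vDash^s\varphi$ for all $\omega$
and $i$, whenever $M\in\mathcal{N}$ interprets the primitive propositions in
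$\varphi$ and $\vDash^s$ is defined on $M$.

\begin{theorem}[Halpern and Kets]\label{thm:main}
If $\varphi\in\mathcal{L}_n^C(\Psi)$, then either all or none of the following
hold:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
\text{\rm(a)}\ \ \M_c(\Psi)\vDash\varphi;\quad &
\text{\rm(b)}\ \ \M(\Psi)\sout\varphi;\quad &
\text{\rm(c)}\ \ \M(\Psi)\sinn\varphi;\\
\text{\rm(d)}\ \ \Mai_c(\Psi)\vDash\varphi;\quad &
\text{\rm(e)}\ \ \Mai(\Psi)\soutai\varphi;\quad &
\text{\rm(f)}\ \ \Mai(\Psi)\sinnai\varphi.
\end{array}
\]
\end{theorem}

\begin{proof}
Suppose that one of the six fails, so that $\varphi$ is false somewhere in a
structure $M$ under a semantics $\vDash^s$. We construct $M'\in\Mai_c(\Psi)$ in
which $\varphi$ is false at some state under all four semantics. Since $M'$
belongs to every class mentioned, all six then fail.

\medskip\noindent\emph{The states.}
Let $X=\Omega\times N$, let
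$\ts{\psi}=\{(\omega,i)\in X:(M,\omega,i)\vDash^s\psi\}$, and let $\F$ be the
$\sigma$-algebra generated by the sets $\ts{\psi}$. Given $j\in N$ and $x\in X$,
take the triple $(A,\mu,h)$ used for $j$-formulas at $x$, and let $m_{j,x}$ be
the probability measure on $\F$ that is the image of $\mu$ under
$\omega'\mapsto(\omega',h)$. The clause for $j$-formulas now reads
\begin{equation}\label{eq:clause}
x\in\ts{\textstyle\sum_\ell a_\ell\pr_j(\psi_\ell)\ge b}
\quad\text{iff}\quad
\textstyle\sum_\ell a_\ell\,m_{j,x}(\ts{\psi_\ell})\ge b.
\end{equation}
The same triple is used at every $(\omega',h)$ with $\omega'\in A$. (This is A2
in the first two rows of the table, A6 in the third, and A5 in the fourth.)
Hence, for every $j$-formula $\theta$,
\begin{equation}\label{eq:intro}
m_{j,x}(\ts{\theta})=1\ \text{ if }x\in\ts{\theta},\qquad
m_{j,x}(\ts{\theta})=0\ \text{ otherwise.}
\end{equation}

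\medskip\noindent\emph{The cells.}
Let $S$ be the least set that contains $\varphi$, is closed under subformulas,
and contains every $\EB_G^k\psi$ whenever it contains $\CB_G\psi$. Let $\Pi'_j$
partition $X$ according to which $j$-formulas in $S$ are true. Since $S$ is
countable, each cell is in $\F$, and \eqref{eq:intro} gives
$m_{j,x}(\Pi'_j(x))=1$.

The partition $\Pi'_j$ is countable. Indeed, a $j$-formula in $S$ is either a
subformula of $\varphi$ or a term of one of the finitely many sequences
\[
B_j\psi,\quad B_j\EB_G\psi,\quad B_j\EB_G^2\psi,\quad\ldots,
\]
where $\CB_G\psi$ is a subformula of $\varphi$ and $j\in G$. Each term implies
the one before it, because
$\ts{B_j\EB_G\chi}\subseteq\ts{B_jB_j\chi}=\ts{B_j\chi}$ for all $\chi$, by
\eqref{eq:clause} and \eqref{eq:intro}. So a cell is determined by finitely many
truth values, together with the number (possibly $\infty$) of true terms in each
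sequence.

\medskip\noindent\emph{The structure.}
For each $j$ and each $C\in\Pi'_j$, choose a point $x_{j,C}\in C$ and a weight
$w_{j,C}>0$, with $\sum_C w_{j,C}=1$. Write $m_{j,C}$ for $m_{j,x_{j,C}}$, and
put $\nu'_j=\sum_C w_{j,C}\,m_{j,C}$. Since $m_{j,C}(C)=1$, we have
$\nu'_j(C)>0$ and $\nu'_j(\cdot\mid C)=m_{j,C}$. Also choose distinct
propositions $q_{j,C}\in\Psi$ that do not occur in $\varphi$, leaving infinitely
many unused.

Let $M'$ have state space $X$, partitions $\Pi'_j$, and beliefs generated by the
priors $(\F,\nu'_j)$. Its primitive propositions are those of $\varphi$ and the
$q_{j,C}$. All players interpret each $p$ in $\varphi$ as $\ts{p}$, and
$q_{j,C}$ as $C$. Player $j$'s signal on $C$ is $q_{j,C}$. All these sets are in
$\F$, so A1--A6 hold and $M'\in\Mai_c(\Psi)$.

At a state in $C\in\Pi'_j$, every row of the table gives the event $C$ and the
measure $m_{j,C}$, and the common interpretation makes $h$ irrelevant. Thus the
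four semantics agree on $M'$ and do not depend on the evaluating player. They
are defined, since every formula holds on a set in $\F$: a $j$-formula holds on
a countable union of cells, and the other clauses involve only complements and
countable intersections.

\medskip\noindent\emph{The induction.}
We claim that each $\psi\in S$ holds in $M'$ exactly on $\ts{\psi}$. We use
induction on the nesting depth of common belief and, within that, on length.
Primitive propositions, negations, and conjunctions are immediate. So is
$\CB_G\chi$, since the formulas $\EB_G^k\chi$ are in $S$ and have smaller depth.
Finally, let $\psi$ be a $j$-formula and let $x\in C\in\Pi'_j$. By the induction
hypothesis and \eqref{eq:clause}, $\psi$ holds at $x$ in $M'$ iff
$x_{j,C}\in\ts{\psi}$. By the definition of $\Pi'_j$, this is so iff
$x\in\ts{\psi}$. This proves the claim. As $\ts{\varphi}\ne X$, the formula
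$\varphi$ is false at some state of $M'$.
\end{proof}

The proof goes through unchanged if conditioning on a null event $A$ is allowed,
provided that the result is a probability measure on $A$ that depends only on
$A$ and the players involved. For instance, one could use $\mu_{j,\omega}$ when
$A=\Pi_j(\omega)$.

It may seem that we could avoid merging cells by naming the cells that $M$
already has. This is how \citet{HK14} argue that (d) implies (a). Starting from
a state of a common-interpretation structure, they aim for a structure in
$\Mai_c(\Psi)$ in which all formulas of the original language keep their truth
values. The next example shows that there need not be one.

\begin{example}\label{ex:uniform}
Let $n=2$ and $\Omega=[0,1]\times\{0,1\}$. Both players take $p$ to be true
exactly at the states $(t,1)$. Player~1 has the single cell $\Omega$, with the
uniform measure on its Borel sets. Player~2 has the cells $\{t\}\times\{0,1\}$,
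and gives $(t,1)$ probability $t$ in its cell. Then A1--A4 hold, and every
formula holds on a Borel set. All of player~2's uncountably many cells are
reachable from every state, and every state satisfies
\[
\pr_1\bigl(\pr_2(p)\ge r\bigr)=1-r\qquad\text{for all rational }r\in[0,1].
\]
These formulas say that, in player~1's view, the probability that player~2 gives
to $p$ is uniformly distributed. They cannot all hold at a state of a structure
in $\Mai_c(\Psi)$. There, A5 forces $\Pi_2$ to be countable, so player~1 gives
positive probability to some cell of $\Pi_2$, and hence to a single value of
$\pr_2(p)$.
\end{example}

Thus, a transformation of countermodels that takes us from a failure of (a) to a
failure of (d) must in general depend on the formula being refuted, as ours
does.

\section{Discussion}\label{sec:discussion}

The four semantics enter the proof only through \eqref{eq:clause} and
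\eqref{eq:intro}. This explains why they cannot be told apart by their valid
formulas. Ambiguity affects which measure on $\Omega\times N$ is attributed to a
player, but that measure is always one under which he is certain of his own
probabilities. Any other semantics with these two properties, and the same
clauses for $\neg$, $\wedge$, and $\CB_G$, also validates every formula that is
valid in common-interpretation structures.

The construction has two limits, and both are inherent in the result. First, it
handles one formula at a time. Example~\ref{ex:uniform} shows that the classes
in (a) and (d) differ on the satisfiability of infinite sets of formulas.
Second, it gives each player a separate prior, even if the players in $M$ share
one. As \citet[Section~3]{HK14} point out, the equivalence fails for innermost
scope when a common prior is required.

\end{document}
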